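# How Incomplete Is First-Order Verification of Graph Programs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wulandari and Plump gave a Hoare calculus for the graph programming language GP 2 whose assertions are first-order formulas with arithmetic and degree terms. They conjectured that it is not relatively complete. We confirm this and determine how many inputs must be excluded to restore completeness. Consider control programs that keep the node set, create no parallel edges and change $O(n)$ adjacencies. For any constant $C$, their correct triples become provable once a first-order guard excludes at most a fraction $2^{-Cn}$ of the simple directed graphs on $n$ nodes. For programs that only relabel, the corresponding fraction of undirected graphs is $\exp(-C\sqrt{n\ln n})$. One program with three rules shows that the order of both exponents is optimal. For relabelling programs on random directed graphs with edge probability $p\le 1/2$, completeness holds with probability tending to one exactly when $2np-\ln n\to\infty$.

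## 1 Introduction

Wulandari and Plump [17] introduced a calculus, SYN, for proving GP 2 programs partially correct with first-order assertions. It applies to the class of *control programs*, which includes many programs with nested loops. They conjectured that SYN is not relatively complete [18, Conjecture 1]. Their evidence is a program whose proof seems to need the assertion that the number of nodes is even. Pure first-order logic cannot express this property, but their logic also has arithmetic and the terms $\mathsf{indeg}(x)$ and $\mathsf{outdeg}(x)$. For instance, the sentence
$$\exists_{\mathsf V}x\,\big(\forall_{\mathsf V}y\,(x=y\vee\mathsf{edge}(x,y))\wedge\exists_{\mathsf L}m\,(\mathsf{int}(m)\wedge\mathsf{outdeg}(x)+1=2*m)\big)$$
expresses evenness on simple graphs in which some node points to all others.

In this paper we determine how far such counting reaches. The conjecture itself follows from a short game argument. Our main question is quantitative. Given a correct triple $\{c\}P\{d\}$, call a sentence $g$ a *guard* if SYN proves $\{c\wedge g\}P\{d\}$. How few inputs can a guard exclude? We count only the underlying graphs, and allow arbitrary labels, marks and roots.

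For control programs that keep the node set and create no parallel edges, the answers are as follows.

| Inputs on $n$ nodes | Adjacencies changed | Excluded fraction |
|---|---|---|
| simple directed graphs | $O(n)$ | $2^{-\Theta(n)}$ |
| undirected graphs | none | $\exp(-\Theta(\sqrt{n\ln n}))$ |
| random directed graphs, edge probability $p\le1/2$ | none | $o(1)$ exactly when $2np-\ln n\to\infty$ |

In the first two rows, every constant in the exponent is achieved by some guard, and this guard serves all correct triples with a given bound on the changes. All three lower bounds hold for every guard of one fixed triple, whose program has three rules. The bound $O(n)$ is optimal too: with any computable superlinear bound there is a correct triple whose guards exclude all sufficiently large graphs. The first two rates are also the best possible error rates for expressing evenness.

These results measure graphs uniformly or in the binomial model. A precondition that describes a thin class, such as trees, may lie entirely inside the excluded set.

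Section 2 recalls the calculus and defines guards. Section 3 shows that SYN is complete as long as formulas can name all nodes. Section 4 presents the triple used for the lower bounds. Sections 5, 6 and 7 treat directed, undirected and sparse graphs. Section 8 discusses related work, and Section 9 concludes.

## 2 Graph Programs and Their Verification

### 2.1 Host Graphs and Formulas

We use the definitions of [17]. A *host graph* is a finite directed graph. Each node and edge carries a list of integers and strings and may carry a mark, and nodes may be roots. Formulas quantify over nodes, edges and arbitrary lists. They can refer to sources, targets, labels, marks, roots and degrees. They may use integer arithmetic, type tests, and the concatenation and length of lists and strings. A *sentence* is a closed formula.

**Definition 1 (Skeleton).** A *skeleton* is a finite set $V$ with a binary relation $\to$. A host graph is *over* this skeleton if it has node set $V$, exactly one edge from $u$ to $v$ whenever $u\to v$, and no other edges. It is *simple* if it also has no loops. The *distance* between two skeletons on $V$ is the number of ordered pairs on which they differ. An *undirected graph* is a symmetric skeleton without loops. □

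We write $\delta_D(v)=(\mathrm{indeg}(v),\mathrm{outdeg}(v))$ for the degree pair of $v$ in a skeleton $D$. In the random skeleton $\mathbb D(n,p)$, each ordered pair of distinct nodes is an edge independently with probability $p$. The uniformly random undirected graph on $n$ nodes is denoted by $\mathbb G(n)$.

Estimates are meant for sufficiently large $n$, and implied constants may depend on constants fixed earlier. We use the Chernoff and Hoeffding bounds [10, Chapter 2]. In particular, a sum $X$ of independent indicators satisfies
$$\Pr[X\le\mu/2]\le e^{-\mu/8}\ \text{ if }\ \mathbb EX\ge\mu,\qquad \Pr[X\ge2\mu]\le e^{-\mu/3}\ \text{ if }\ \mathbb EX\le\mu .$$

### 2.2 The Calculus SYN

A triple $\{c\}P\{d\}$ is *correct* if every result graph of $P$ on a graph satisfying $c$ satisfies $d$. In a *control program*, the conditions of branching commands are loop-free and the loop bodies are iteration commands in the sense of [17]. All triples below consist of two sentences and a control program.

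SYN has the axiom $\{c\}\,r\,\{\mathrm{Slp}(c,r)\}$ for a rule schema $r$, and a dual axiom for weakest preconditions. It has the usual rules [ruleset], [comp] and [cons] for rule sets, sequential composition and consequence. The other rules are
$$[\text{if}]\ \frac{\{c\wedge\mathrm{Success}(B)\}\,P\,\{d\}\quad\{c\wedge\mathrm{Fail}(B)\}\,Q\,\{d\}}{\{c\}\ \mathtt{if}\ B\ \mathtt{then}\ P\ \mathtt{else}\ Q\ \{d\}}\qquad[\text{alap}]\ \frac{\{c\}\,S\,\{c\}\quad\mathrm{Break}(c,S,d)}{\{c\}\ S!\ \{(c\wedge\mathrm{Fail}(S))\vee d\}}$$
and [try], which is like [if] with $B;P$ in the first premise. Here $\mathrm{Break}(c,S,d)$ says that $d$ holds whenever $S$, started in $c$, reaches `break`. This premise and the implications in [cons] are side conditions that only have to be true. We write $\vdash$ for derivability.

We read `skip` as the empty rule and `fail` as the empty rule set. No rules for `or` and `break` are displayed in [17], so we add the evident sound ones: the axiom $\{c\}\,\mathtt{break}\,\{d\}$, and the rule inferring $\{c\}\,P\ \mathtt{or}\ Q\,\{d\}$ from $\{c\}P\{d\}$ and $\{c\}Q\{d\}$. Our counterexamples use neither command.

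We need three facts from [17, Theorems 1–3].

- $\mathrm{Slp}(c,r)$ is a strongest liberal postcondition.
- The sentences Success and Fail used above express exactly that a successful, respectively failing, execution exists.
- The calculus is sound.

### 2.3 Guards

**Definition 2 (Guard).** A *guard* for a correct triple $\{c\}P\{d\}$ is a sentence $g$ with $\vdash\{c\wedge g\}P\{d\}$. It *covers* a skeleton $D$ if every host graph over $D$ that satisfies $c$ also satisfies $g$. It *accepts* $D$ if every host graph over $D$ satisfies $g$. □

Relative completeness would mean that $\mathsf{true}$ is always a guard. Accepting implies covering. We prove upper bounds for accepting and lower bounds for covering.

A program *visits* $H$ from $G$ if $H$ is the current graph at some point of some execution on $G$. This includes $G$ itself, points inside conditions and loop bodies, and executions that later fail or diverge.

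**Definition 3 (Conservative triple).** Let $f\colon\mathbb N\to\mathbb N$. A triple $\{c\}P\{d\}$ is *$f$-conservative* if no rule of $P$ creates or deletes nodes, and the following holds for every simple $n$-node graph $G$ satisfying $c$. Every graph visited from $G$ has no parallel edges, and its skeleton is within distance $f(n)$ of the skeleton of $G$. If $f=0$, we speak of a *relabelling triple*. □

Labels, marks and roots may change freely, and the running time is unrestricted. For example, every triple about the 2-colouring program of [17] is a relabelling triple.

## 3 Naming Nodes with First-Order Formulas

The logic has no construct for counting the neighbours that satisfy a formula. It can, however, collect the *set* of numbers attached to the neighbours of a node. This gives a weak form of colour refinement.

**Definition 4 (Named skeleton).** Given a skeleton and nodes $z_1,\dots,z_k$, called *parameters*, define colours by
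$$\begin{aligned}\chi_0(v)&=\big(\delta(v),\ \{i:v=z_i\},\ \{i:z_i\to v\}\big),\\ \chi_{j+1}(v)&=\big(\chi_j(v),\ \{\chi_j(w):v\to w\},\ \{\chi_j(w):w\to v\}\big).\end{aligned}$$
The skeleton is *$k$-named* if $\chi_3$ is injective for some choice of $k$ parameters. We write $\mathcal N_k$ for the class of host graphs over $k$-named skeletons. □

Adding parameters or increasing $j$ can only refine the colouring.

Classes of host graphs are always taken to be closed under isomorphism. Fix a computable coding of the host graphs whose nodes are natural numbers. A class is *arithmetical* if its set of codes is definable in first-order arithmetic. Every decidable class is arithmetical, and so is the class defined by any sentence.

**Lemma 1.** Every arithmetical class $\mathcal A\subseteq\mathcal N_k$ is defined by a sentence.

*Proof.* The logic contains first-order arithmetic. The $i$-th entry of a list $a$ is the atom $x$ such that $a=b:x:b'$ for some lists $b,b'$ with $\mathsf{length}(b)=i-1$. The characters of a string are accessed in the same way. Hence there is a formula saying that a list has code $m$, for a standard computable coding of lists.

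Colours are built from numbers by forming tuples and finite sets, so they too have numerical codes. We claim that "$\chi_j(x)$ has code $m$" is expressed by a formula $\gamma_j(x,m,\bar z)$. For $j=0$ this uses the degree terms. For the inductive step, $m'$ codes the set $\{\chi_j(w):x\to w\}$ if and only if, for all $i\in\mathbb N$,
$$i\text{ belongs to the set coded by }m'\iff\exists_{\mathsf V}y\,(\mathsf{edge}(x,y)\wedge\gamma_j(y,i,\bar z)).$$
Incoming edges are treated in the same way.

The required sentence says that there are no parallel edges, and that there are parameters $\bar z$ and a code of a graph $H\in\mathcal A$ with the following property. The map sending $x$ to the code of $\chi_3(x)$ is a bijection onto the nodes of $H$ that preserves edges, non-edges, labels, marks and rootedness. All of this is first-order.

A graph satisfying the sentence is isomorphic to a member of $\mathcal A$. Conversely, given $G\in\mathcal A$, choose parameters that make $\chi_3$ injective and let $H$ be the resulting copy of $G$. □

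We can now apply Cook's argument [5] inside $\mathcal N_k$.

**Theorem 1 (Completeness on named graphs).** Let $\{c\}P\{d\}$ be correct, and suppose that for some $k$ all graphs visited by $P$ from graphs satisfying $c$ lie in $\mathcal N_k$. Then $\vdash\{c\}P\{d\}$.

*Proof.* We use induction on the length of $P$. The transition relation of GP 2 is recursively enumerable up to isomorphism. Hence the classes introduced below are arithmetical. They consist of visited graphs, so Lemma 1 provides sentences defining them.

For a rule schema $r$, the sentence $\mathrm{Slp}(c,r)$ implies $d$. Rule sets follow by [ruleset], and `break` is an axiom. For `or`, `if` and `try`, the premises of the corresponding rule are correct, have shorter programs and satisfy the hypothesis on visited graphs.

For $P_1;P_2$, let $e$ define the results of $P_1$ on graphs satisfying $c$. The induction hypothesis applies to $\{c\}P_1\{e\}$ and $\{e\}P_2\{d\}$.

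For $S!$, let $e$ define the graphs obtained from graphs satisfying $c$ by zero or more successful executions of $S$. Let $b$ define the graphs at which $S$, started in $e$, reaches `break`. Then $\vdash\{e\}S\{e\}$ by induction, and $\mathrm{Break}(e,S,b)$ holds. So $\vdash\{e\}\,S!\,\{(e\wedge\mathrm{Fail}(S))\vee b\}$. Every graph satisfying this postcondition is a result of $S!$ on a graph satisfying $c$, and therefore satisfies $d$. Since $c$ implies $e$, rule [cons] finishes the proof. □

**Corollary 1.** Let $\mathsf{named}_k$ be a sentence defining the simple graphs in $\mathcal N_k$. Then $\mathsf{named}_k$ is a guard for every correct relabelling triple. □

## 4 Example: A Triple That Cannot Be Verified

A host graph is *blank* if it is simple, all its labels are empty, and it has no marks or roots. Let the sentence $c_0$ say that the graph is blank, and let $d_0$ say that all nodes are blue. Consider the program
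$$P_0=\{\mathtt{paint},\mathtt{pass}\}!\,;\ \mathtt{erase}!$$
whose rules contain no edges and act as follows:

- `paint` turns two unmarked nodes red;
- `pass` turns one unmarked node blue;
- `erase` turns two red nodes blue.

For a loopless skeleton $D$ and a node set $X$, let $D[X]$ be the blank graph over $D$ with the nodes of $X$ then marked red and all other nodes marked blue. The results of the first loop on the blank graph over $D$ are exactly the graphs $D[X]$ with $|X|$ even. Hence
$$T_0=\{c_0\}\,P_0\,\{d_0\}$$
is a correct relabelling triple.

**Definition 5 (Similarity).** Let $G,G'$ be blank apart from node marks. They are *$k$-similar* if Duplicator wins the $k$-round Ehrenfeucht–Fraïssé game [11] on their nodes, where she must preserve equality, edges, marks and degree pairs. A loopless skeleton $D$ is *$k$-ambiguous* if $D[X]$ and $D[X']$ are $k$-similar for some $X$ of even size and some $X'$ of odd size. □

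**Lemma 2.** For every sentence $e$ there is a $k$ such that $e$ does not distinguish $k$-similar graphs.

*Proof.* These graphs have no parallel edges, and their edges have empty labels and no marks. We can therefore replace each edge quantifier by two node quantifiers and an $\mathsf{edge}$ atom. Let $k$ be the nesting depth of node quantifiers in the result.

Consider a position from which Duplicator wins $j$ more rounds. We claim that a formula of node-quantifier depth at most $j$ has the same value on both sides, under every common assignment to its list variables. The value of an atomic formula is determined by this assignment and by the equalities, edges, marks and degrees of the chosen nodes. Boolean connectives are immediate. A list quantifier ranges over the same set on both sides, so the same witness can be used. A node quantifier uses one round of the game. □

**Lemma 3.** Suppose that $\vdash\{a\}\,Q;\mathtt{erase}!\,\{d_0\}$. Then there is a $k$ with the following property: if $D[X]$ is a result of $Q$ on a graph satisfying $a$, and $|X'|$ is odd, then $D[X]$ and $D[X']$ are not $k$-similar. In particular, for every guard $g$ for $T_0$ there is a $k$ such that $g$ covers no $k$-ambiguous skeleton.

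*Proof.* Only [comp] and [cons] can conclude a triple about a sequential composition. Follow the derivation back to the application of [comp] that separates the last command. By soundness, we obtain a sentence $e$ such that $\{a\}Q\{e\}$ and $\{e\}\,\mathtt{erase}!\,\{d_0\}$ are correct.

Then $D[X]$ satisfies $e$. But $D[X']$ does not, because $\mathtt{erase}!$ leaves one red node in it. Take $k$ from Lemma 2. For the last claim, put $a=c_0\wedge g$ and $Q=\{\mathtt{paint},\mathtt{pass}\}!$. □

This proof uses nothing about the rule for loops except its soundness. A stronger loop rule would therefore not affect our lower bounds.

**Lemma 4.** A loopless skeleton with at least $2k+1$ isolated nodes is $k$-ambiguous.

*Proof.* Colour $k$ isolated nodes red in one copy and $k+1$ in the other. Both copies have at least $k$ isolated nodes of each colour, and they agree on all other nodes. □

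**Corollary 2.** SYN is not relatively complete.

*Proof.* By Lemmas 3 and 4, $\mathsf{true}$ is not a guard for $T_0$. □

The same argument settles the example `duplicate!; delete!` of [17]. For all $k$, its intermediate assertion would have to distinguish $2k$ from $2k+1$ isolated grey nodes with empty labels.

## 5 Directed Graphs

In this section we show that, for directed graphs, isolated nodes already account for the order of the excluded fraction.

**Theorem 2 (Directed graphs).**

1. For every integer $C\ge1$ there is a sentence that is a guard for every correct $Cn$-conservative triple and accepts $\mathbb D(n,1/2)$ with probability at least $1-2^{-Cn}$ for large $n$.
2. For every guard $g$ for $T_0$ there is a $C$ such that $g$ fails to cover $\mathbb D(n,1/2)$ with probability at least $2^{-Cn}$ for large $n$.
3. For every computable $f$ with $f(n)/n\to\infty$ there is a correct $f$-conservative triple each of whose guards covers only skeletons of bounded size.

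A program that changes edges also changes the degrees from which names are built. Part 1 therefore needs all skeletons near the input to be named.

**Lemma 5.** For every integer $C\ge1$ there is a $k$ such that, with probability at least $1-2^{-Cn}$, every skeleton within distance $Cn$ of $D=\mathbb D(n,1/2)$ is $k$-named.

*Proof.* Call two functions $V\to\mathbb Z^2$ *$t$-near* if their difference has $\ell_1$-norm at most $tn$. For an integer $t\ge1$, the number of functions $t$-near a given one is at most
$$2^{2n}\binom{(t+2)n}{2n}\le(9t)^{2n}.\tag{1}$$
Changing one ordered pair changes the degree function by $2$ in this norm.

*Step 1: there are many degree pairs.* We find $\varepsilon>0$ such that, except with probability $2^{-(C+1)n}$, every function $2C$-near $\delta_D$ takes at least $\varepsilon n$ values.

Fix a set $A$ of $\lceil n/2\rceil$ nodes and condition on the edges inside $A$. The pairs $\delta_D(v)$ with $v\in A$ are now independent. Each is a translate of a pair of independent $\mathrm{Bin}(\lfloor n/2\rfloor,1/2)$ variables, so it takes any given value with probability at most $3/n$.

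Fix $\sigma\colon V\to\mathbb Z^2$ and $\varepsilon\le1/4$, and reveal the values of $\delta_D+\sigma$ on $A$ one at a time. Call a node a *repeat* if fewer than $\varepsilon n$ values have appeared before it and its value is among them. Each node is a repeat with conditional probability at most $3\varepsilon$. If fewer than $\varepsilon n$ values appear in total, there are at least $n/4$ repeats. This has probability at most $2^n(3\varepsilon)^{n/4}$. By (1), there are at most $(18C)^{2n}$ relevant choices of $\sigma$, so a small enough $\varepsilon$ works.

*Step 2: there are many witnesses.* Put $M=\lceil2/\varepsilon\rceil$ and $q=2^{-M-1}$. A function on $V$ with at least $\varepsilon n$ values has at least $\varepsilon n/2$ non-empty fibres of size at most $M$.

Let $K$ be a constant, chosen below. Fix $K$ disjoint pairs $(u_i,v_i)$ of distinct nodes, with union $U$. Let $D_0$ be $D$ without the edges whose source is in $U$, and condition on $D_0$.

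Fix a function $\varphi$ that is $(4K+2C)$-near $\delta_{D_0}$ and has at least $\varepsilon n$ values. Select $\lceil\varepsilon n/4\rceil$ of its non-empty fibres that have size at most $M$ and avoid $U$. For a selected fibre $Q$, call $(i,Q)$ a *witness* if in $D$ the node $u_i$ has an edge into $Q$ and $v_i$ has none. These events depend on disjoint sets of unexposed pairs, and each has probability at least $q$. So there are more than $qK\varepsilon n/8$ witnesses, except with probability $e^{-qK\varepsilon n/32}$.

The probability that this fails for some choice of the pairs and of $\varphi$ is at most
$$n^{2K}\,\big(9(4K+2C)\big)^{2n}\,e^{-qK\varepsilon n/32}.$$
The middle factor is $e^{O(n\ln K)}$, while $q$ and $\varepsilon$ do not depend on $K$. Choose $K$ so that this bound is at most $2^{-(C+1)n}$ and $qK\varepsilon/8\ge C$.

*Step 3: naming.* Suppose that neither exceptional event occurs, and let $D'$ be within distance $Cn$ of $D$. Take any $K$ disjoint pairs. The function $\varphi=\delta_{D'}$ has at least $\varepsilon n$ values by Step 1, and it is $(4K+2C)$-near $\delta_{D_0}$. It therefore has more than $Cn$ witnesses, and one of them, say $(i,Q)$, is unaffected by the passage from $D$ to $D'$. As $Q$ is a whole fibre of $\delta_{D'}$, we get $\chi_1(u_i)\ne\chi_1(v_i)$ in $D'$, without parameters.

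Thus a maximal family of disjoint pairs with equal $\chi_1$-colour in $D'$ contains fewer than $2K$ nodes. The other nodes have pairwise distinct colours. Using the nodes of this family as parameters shows that $D'$ is $2K$-named. □

*Proof of Theorem 2.* (1) Take $k$ from Lemma 5. Consider the simple host graphs for which every skeleton within distance $Cn$ of their own is $k$-named. They form a decidable subclass of $\mathcal N_k$, which is defined by a sentence by Lemma 1. By Theorem 1, this sentence is a guard for every correct $Cn$-conservative triple.

(2) Take $k$ from Lemma 3. A fixed set of $2k+1$ nodes consists of isolated nodes with probability at least $2^{-2(2k+1)n}$. Apply Lemma 4.

(3) Put $h(n)=\min(n-1,\lfloor f(n)/(2n)\rfloor)$, so that $h(n)\to\infty$. Let $Q$ act on a blank graph as follows.

1. Make one node a root and use its label as a list of integer registers.
2. Mark the other nodes grey one at a time, counting them.
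3. Compute $h(n)$ by a counter machine, whose instructions are rule schemata on the root.
4. Turn $h(n)$ grey nodes green.
5. Delete all edges incident with green nodes.
6. Remove all marks, empty the label of the root and unroot it.

This is a sequence of rule-set calls and loops over rule sets. It fails on the empty graph. Otherwise it deletes at most $2nh(n)\le f(n)$ edges and returns a blank graph with at least $h(n)$ isolated nodes. So $\{c_0\}\,Q;P_0\,\{d_0\}$ is correct and $f$-conservative.

Given a guard $g$, apply Lemma 3 to $c_0\wedge g$ and the prefix $Q;\{\mathtt{paint},\mathtt{pass}\}!$. By Lemma 4, $g$ covers no loopless skeleton with $h(n)\ge2k+1$. (Skeletons with loops carry no graph satisfying $c_0$, and are disregarded in this statement.) □

## 6 Undirected Graphs

In an undirected graph the two degrees of a node coincide, and a typical degree is shared by about $\sqrt n$ nodes. Put
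$$L=\sqrt{n\ln n},\qquad\eta=L/n=\sqrt{(\ln n)/n}.$$
We will see that formulas can make use of degree classes of size $O(\ln n)$. These classes lie at the two ends of the degree distribution and contain about $L$ nodes in total. They are absent with probability $e^{-\Theta(L)}$, which is far larger than the probability of isolated nodes.

**Theorem 3 (Undirected graphs).**

1. For every $C\ge1$ there is a sentence that is a guard for every correct relabelling triple and accepts $\mathbb G(n)$ with probability at least $1-e^{-CL}$ for large $n$.
2. For every guard $g$ for $T_0$ there is a $C$ such that $g$ fails to cover $\mathbb G(n)$ with probability at least $e^{-CL}$ for large $n$.

### 6.1 From Small Degree Classes to Names

**Lemma 6.** Let $C\ge1$ and $\mu=200C\ln n$, and fix a node $z$ of $\mathbb G(n)$. Except with probability $e^{-2CL}$, there are at least $1/(130\eta)$ numbers $t$ such that between $1$ and $16\mu$ neighbours of $z$ have degree $t$.

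*Proof.* Let $A$ be the neighbourhood of $z$, and let $r=n-1-|A|$. Expose the pairs at $z$ and the pairs inside $A$. Except with probability $e^{-\Omega(n^{0.8})}$, we have $|A|,r\ge n/3$, and every $v\in A$ has $|A|/2\pm n^{0.9}$ neighbours in $A$. Condition on such an outcome.

For $v\in A$ we then have $\deg v=x_v+Y_v$, where the $x_v$ are fixed and the $Y_v$ are independent $\mathrm{Bin}(r,1/2)$ variables. Let $N_t$ be the number of $v\in A$ with degree $t$, and let $\lambda_t=\mathbb EN_t$.

Write $b(y)=\Pr[Y_v=y]$. If $|y-r/2|\le L$, then $b(y+1)/b(y)=(r-y)/(y+1)\ge1-13\eta$. Otherwise $b(y)\le n^{-2}$ by Hoeffding's bound. Hence
$$\lambda_{t+1}\ge(1-13\eta)(\lambda_t-1/n)\ge(1-16\eta)\lambda_t\qquad\text{whenever }\lambda_t\ge1.\tag{2}$$

The $\lambda_t$ sum to at least $n/4$ over some interval of at most $3n^{0.9}$ integers, so one of them exceeds $2\mu$. Let $t_0$ be the largest index with $\lambda_{t_0}\ge2\mu$. Put $W=\lfloor1/(32\eta)\rfloor$ and $I=\{t_0+1,\dots,t_0+W\}$. By (2), $\mu\le\lambda_t\le2\mu$ for all $t\in I$. Note that $\mu W\ge6CL$ and $W=o(L)$.

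For $Z\subseteq I$, the variable $\sum_{t\in Z}N_t$ is a sum of independent indicators. So the probability that $N_t=0$ for at least half of the $t\in I$ is at most $2^We^{-\mu W/2}$. The probability that $\sum_{t\in I}N_t\ge4\mu W$ is at most $e^{-2\mu W/3}$. If neither happens, at least $W/4$ indices satisfy $1\le N_t\le16\mu$. The three error probabilities sum to at most $e^{-2CL}$. □

**Lemma 7.** Except with probability $e^{-\Omega(n^{0.6})}$, the graph $\mathbb G(n)$ has the following properties.

- (a) For any $s\le n/4$ disjoint pairs of nodes, there is a node that is adjacent to exactly one member in each of at least $s/4$ of the pairs.
- (b) Take any $\lceil n^{0.45}\rceil$ disjoint non-empty node sets of size at most $(\log_2n)/20$, and any $\lceil n^{0.2}\rceil$ disjoint pairs $(u_i,v_i)$ outside these sets. Then for some $i$, one of the sets contains a neighbour of $u_i$ and no neighbour of $v_i$.
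- (c) For any two nodes, at least $n/5$ nodes are adjacent to exactly one of them.

*Proof.* For (a), each of the at least $n/2$ nodes outside the pairs fails independently with probability at most $e^{-s/16}$, and $\sum_{s\ge1}n^{2s}e^{-sn/32}=e^{-\Omega(n)}$.

For (b), there are at least $n^{0.65}$ independent trials, each succeeding with probability at least $n^{-0.05}/2$. All fail with probability at most $e^{-n^{0.6}/2}$. There are only $e^{O(n^{0.45}\ln^2n)}$ choices of the sets and pairs.

Property (c) fails with probability $e^{-\Omega(n)}$ by the Chernoff bound. □

*Proof of Theorem 3(1).* With probability at least $1-e^{-CL}$, the conclusions of Lemmas 6 and 7 hold. We show that the graph is then $k$-named, with $k$ depending only on $C$. The result follows by Corollary 1.

With the single parameter $z$, there are $\lceil1/(130\eta)\rceil$ classes of $\chi_0$ of size at most $16\mu$. We shrink them by adding parameters. Suppose that we have $s\le\sqrt n$ classes of size at most $m$. Either half of them are singletons, or we can choose a pair in each of at least $s/2$ classes and apply (a). In the second case a new parameter splits at least $s/8$ classes, and each split class has a part of at most half its size. In both cases we obtain at least $s/8$ classes of size at most $\max(1,m/2)$.

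After a number of steps depending only on $C$, we still have $\lceil n^{0.45}\rceil$ classes of $\chi_0$, now of size at most $(\log_2n)/20$. By (b), a family of disjoint pairs of equal $\chi_1$-colour outside these classes has fewer than $\lceil n^{0.2}\rceil$ members. Hence $\chi_1$ is injective outside a set $S$ of size $o(n)$.

Each node of $S$ shares its colour with at most one node outside $S$. So all but $2|S|$ nodes have a $\chi_1$-colour that no other node has. By (c), any two nodes differ in their adjacency to one of these nodes. Thus $\chi_2$ is injective. □

### 6.2 Graphs without Small Degree Classes

For the lower bound we use the following case of a theorem of McKay and Wormald [13]. There is an $\varepsilon_0>0$ such that, uniformly over integer sequences $\mathbf s=(s_1,\dots,s_N)$ with even sum and $|s_i-N/2|\le N^{1/2+\varepsilon_0}$, the number of undirected graphs with degree sequence $\mathbf s$ is
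$$(1+o(1))\,\sqrt2\,\exp\!\Big(\frac14-\frac{\gamma^2}{4\lambda^2(1-\lambda)^2}\Big)\big(\lambda^\lambda(1-\lambda)^{1-\lambda}\big)^{\binom N2}\prod_{i=1}^N\binom{N-1}{s_i}.\tag{3}$$
Here $\bar s$ is the mean of the $s_i$, $\lambda=\bar s/(N-1)$, and $\gamma=(N-1)^{-2}\sum_i(s_i-\bar s)^2$.

We treat $N=n$ and $N=n+1$ together, because Corollary 3 below needs both. Fix a constant $\kappa\ge4$, and put
$$m=\lceil\kappa\ln n\rceil,\qquad b_N(t)=\binom{N-1}{t}2^{-(N-1)},\qquad J=\{t:b_n(t)\ge8m/n\}.$$

**Definition 6 (Good sequence).** A sequence of length $N$ is *good* if its sum is even, all its entries lie in $J$, and every element of $J$ occurs at least $m$ times. □

**Lemma 8.** Let $N\in\{n,n+1\}$. The degree sequence of $\mathbb G(N)$ is good with probability at least $e^{-O(L)}$. Each good sequence occurs with probability at least $e^{-N^{4/3}}$.

*Proof.* By Stirling's formula, $J$ is an interval of length $(1+o(1))L$, symmetric about $(n-1)/2$. For $\max J<t<n$ we have
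$$b_n(t+1)/b_n(t)=(n-1-t)/(t+1)\le1-\eta/2 .$$
So the mass of $b_n$ outside $J$ is at most $2\cdot(8m/n)\cdot(2/\eta)=O(\eta)$. Moreover, $b_{n+1}(t)=(b_n(t)+b_n(t-1))/2$ and $b_n(\max J)=O(m/n)$. For both values of $N$, therefore, $b_N$ has mass $O(\eta)$ outside $J$, and $b_N\ge4m/n$ on $J$.

Draw $s_1,\dots,s_N$ independently from $b_N$. All lie in $J$ with probability $(1-O(\eta))^N\ge e^{-O(L)}$. Condition on this event, which keeps the entries independent.

Each $t\in J$ is then expected at least $4m$ times, so it occurs fewer than $m$ times with probability at most $e^{-m/2}\le n^{-2}$. The sum is even with probability $(1+\theta^N)/2$, where $\theta=\mathbb E(-1)^{s_1}$. The conditioned distribution is unimodal with maximum $o(1)$, so $\theta=o(1)$. It follows that
$$\sum_{\mathbf s\text{ good}}\ \prod_ib_N(s_i)\ge e^{-O(L)}.$$

For a good sequence, (3) applies with $\lambda=1/2+o(1)$ and $\gamma=O(\ln n)$. Divide (3) by $2^{\binom N2}$ and use $\lambda^\lambda(1-\lambda)^{1-\lambda}\ge1/2$. This gives
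$$\Pr[\mathbb G(N)\text{ has degree sequence }\mathbf s]\ge e^{-O(\ln^2n)}\prod_ib_N(s_i).$$
Both claims follow, the second because $b_N(s_i)\ge1/n$. □

Good degree sequences are so rare that the usual extension properties of random graphs cannot simply be assumed for them. We recover these properties by switching edges, a technique due to McKay [12].

**Lemma 9.** Let $H$ be uniformly random among the graphs with a given good degree sequence of length $N$. Prescribe for at most $\sqrt N$ pairs whether they are edges. Then any further pair $uv$ is an edge with conditional probability between $\alpha$ and $1-\alpha$, where $\alpha=1/250$.

*Proof.* We use induction on the number of prescribed pairs. Let $\mathcal G$ be the set of graphs with the given sequence that obey the prescription. By the induction hypothesis and Lemma 8, $\mathcal G$ contains at least a fraction $\alpha^{\sqrt N}e^{-N^{4/3}}$ of all graphs on $N$ nodes.

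Call a graph *balanced* if between any two disjoint sets of $\lceil N/5\rceil$ nodes it has at least $N^2/100$ edges and at least $N^2/100$ non-edges. The fraction of unbalanced graphs is at most $2\cdot3^Ne^{-N^2/400}$. So at least half of the graphs in $\mathcal G$ are balanced.

Let $\mathcal G_1$ consist of the members of $\mathcal G$ that contain $uv$, and let $\mathcal G_0$ consist of the rest. Take a balanced member of $\mathcal G_1$. All degrees are $(1/2+o(1))N$. We can therefore choose disjoint sets $A$ and $B$ of size $\lceil N/5\rceil$, consisting of non-neighbours of $u$ and of $v$ respectively, and avoiding $u$, $v$ and the nodes of all prescribed pairs.

For any edge $ab$ with $a\in A$ and $b\in B$, replacing $uv$ and $ab$ by $ua$ and $vb$ gives a member of $\mathcal G_0$. There are at least $N^2/100$ such replacements, and each member of $\mathcal G_0$ arises in at most $N^2$ ways. Hence $\mathcal G_1$ has at most $100|\mathcal G_0|$ balanced members, and $|\mathcal G|/2\le101|\mathcal G_0|$. Exchanging edges and non-edges gives the same bound for $\mathcal G_1$. □

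The next definition adapts the extension axioms of Fagin [6] to degree classes.

**Definition 7 (Saturated colouring).** A red/blue colouring of an undirected graph is *$(k,J)$-saturated* if all degrees lie in $J$ and the following holds. For every set $S$ of $k$ nodes, every $S'\subseteq S$, every $t\in J$ and each colour, there are at least two nodes outside $S$ that have degree $t$, have that colour, and whose neighbourhood in $S$ is $S'$. □

**Lemma 10.** For every $k$ there is a choice of $\kappa$ such that, for $N\in\{n,n+1\}$, the graph $\mathbb G(N)$ has a $(k,J)$-saturated colouring with probability at least $e^{-O(L)}$.

*Proof.* Fix a good sequence. Choose a uniformly random graph with this sequence, and colour its nodes by independent fair coins.

Fix $S$, $S'$, $t$ and a colour, and take $m-k$ nodes of degree $t$ outside $S$. Expose their colours and their adjacencies to $S$, one node at a time. By Lemma 9, each meets the requirements with conditional probability at least $\alpha^k/2$. The number that do so therefore dominates $\mathrm{Bin}(m-k,\alpha^k/2)$. It is less than two with probability at most $e^{-\alpha^k(m-k)/16}$, which is at most $n^{-k-2}$ if $\kappa$ is large.

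There are $O(n^{k+1})$ requirements. So at least half of the graphs with the given sequence have a saturated colouring. Now apply Lemma 8. □

*Proof of Theorem 3(2).* Take $k$ from Lemma 3. By Lemma 10, it suffices to show that a graph with a $(k,J)$-saturated colouring is $k$-ambiguous.

Change the colour of one node. This changes the parity of the number of red nodes, and each requirement of Definition 7 still has at least one witness. In the $k$-round game on the two coloured graphs, Duplicator can thus always answer a new node with a new node of the same degree and colour, and with the corresponding adjacencies to the nodes already chosen. □

### 6.3 Expressing Evenness

We can now say precisely how well the logic expresses the property considered in [17].

**Corollary 3.** Let $\rho(n)=n$ for the model $\mathbb D(n,1/2)$, and $\rho(n)=\sqrt{n\ln n}$ for the model $\mathbb G(n)$. In either model, the following hold for large $n$.

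1. For every arithmetical class $\mathcal A$ and every $C$ there is a sentence that agrees with $\mathcal A$ on all host graphs over the random skeleton, except with probability $e^{-C\rho(n)}$.
2. For a sentence $e$, let $\mathrm{err}_n$ be the probability that, on the blank graph over the random skeleton, $e$ disagrees with the statement "$n$ is even". Then $\mathrm{err}_n+\mathrm{err}_{n+1}\ge e^{-C\rho(n)}$ for some $C$ depending on $e$.

*Proof.* For (1), apply Lemma 1 to $\mathcal A\cap\mathcal N_k$, with $k$ from Lemma 5 or Section 6.1 for a sufficiently large constant.

For (2), take $k$ from Lemma 2. In the directed case, there are $2^{(n-k)(n-k-1)}$ skeletons in which the first $k$ nodes are isolated. Adding an isolated node gives a $k$-similar graph, so $e$ errs on one of the two. Hence
$$\mathrm{err}_n+\mathrm{err}_{n+1}\ge2^{(n-k)(n-k-1)-n(n+1)}\ge2^{-(2k+2)n}.$$
In the undirected case, the blank graphs on $n$ or $n+1$ nodes that have a $(k,J)$-saturated colouring are pairwise $k$-similar. So $e$ errs on all of them for one of the two sizes, and Lemma 10 applies. □

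## 7 Sparse Graphs

We now find the density at which completeness sets in.

**Theorem 4 (Threshold).** Let $p=p(n)\le1/2$.

1. If $2np-\ln n\to\infty$, then $\mathsf{named}_0$, which is a guard for every correct relabelling triple, accepts $\mathbb D(n,p)$ with probability tending to $1$.
2. Otherwise, no guard for $T_0$ covers $\mathbb D(n,p)$ with probability tending to $1$.

*Proof.* Neighbours, paths and distances refer here to the graph obtained by forgetting directions. Its edges are independent and have probability $2p-p^2$.

For (2), the quantity $2np-\ln n$ is bounded above along a subsequence. At edge probability $(\ln n+a)/n$, the number of isolated nodes is asymptotically Poisson with mean $e^{-a}$ [4]. By monotonicity, the probability of at least $2k+1$ isolated nodes stays bounded away from $0$ along the subsequence, for each $k$. Apply Lemmas 3 and 4.

For (1), put $\Delta=np$. We first note an anti-concentration bound.

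($*$) *There is an absolute $\beta>0$ such that the following holds for large $\Delta$. If $Y,Y'$ are independent $\mathrm{Bin}(r,p)$ variables with $n/5\le r\le n$, and $Z\subseteq\mathbb Z^2$ has at most $20\Delta$ elements, then $\Pr[(Y,Y')\in Z]\le1-\beta$.*

Indeed, the variance of $Y$ lies between $\Delta/10$ and $\Delta$. By the local limit theorem, every integer within $4\sqrt\Delta$ of the mean has probability $\Omega(\Delta^{-1/2})$. This gives at least $49\Delta$ pairs of probability $\Omega(1/\Delta)$ each, and at least $29\Delta$ of them lie outside $Z$.

*Case 1: $\Delta\ge\ln^2n$.* Fix $u\ne v$ and expose their sets of out-neighbours $N^+(u)$ and $N^+(v)$. Put
$$X=N^+(u)\setminus(N^+(v)\cup\{v\}),\qquad R=V\setminus(N^+(u)\cup N^+(v)\cup\{u,v\}).$$
Except with probability $e^{-\Omega(\Delta)}$, we have $|X|\ge\Delta/5$, $|N^+(v)|\le2\Delta$ and $|R|\ge n/5$.

Expose all pairs except those between $X$ and $R$. This determines $Z=\delta(N^+(v))$, while the $\delta(x)$ with $x\in X$ are independent translates of pairs as in ($*$). If $\chi_1(u)=\chi_1(v)$, they all lie in $Z$. This has probability at most $(1-\beta)^{\Delta/5}$. A union bound over $u$ and $v$ shows that $\chi_1$ is injective with probability $1-o(1)$.

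*Case 2: $\Delta<\ln^2n$.* Note that $\Delta\ge\frac12\ln n$. Choose a constant $\ell$ with
$$\big(20\Delta(1-\beta)^{\Delta/20}\big)^\ell\le n^{-3}.$$
Call a node *heavy* if it has at least $\ell+5$ neighbours, and *light* otherwise. With probability $1-o(1)$, the following hold.

- (a) Every node has between $1$ and $20\Delta$ neighbours.
- (b) Any two nodes are joined by at most two paths of length at most $3$.
- (c) No node has four neighbours of outdegree less than $\Delta/10$.
- (d) No two light nodes are within distance $2$.

Property (a) follows from $2\Delta-\ln n\to\infty$ and the Chernoff bound. A violation of (b) gives at most eight nodes that span more edges than nodes, and the expected number of such sets is $O(\Delta^9/n)$. For (c), the Chernoff bound shows that the expected number of violations is at most $n(2\Delta)^4e^{-4\cdot0.66\Delta}=o(1)$. For (d), a node has fewer than $\ell+5$ neighbours outside a given set of three nodes with probability at most $n^{-1+o(1)}$. So the expected number of violations is $O(n\Delta^2)\,n^{-2+o(1)}=o(1)$.

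We show that, with probability $1-o(1)$, no heavy node shares its $\chi_2$-colour with another node. Fix $u\ne v$. Let $S$ consist of the nodes within distance $2$ of $v$ or within distance $1$ of $u$. Expose, by breadth-first search, all pairs with an end in $S$. Let $E_{uv}$ be the following event, which is determined by this exposure:

- $|S|\le n/2$, and $v$ and its neighbours have at most $20\Delta$ neighbours each;
- $u$ has $\ell$ neighbours $w$ with pairwise disjoint sets $X_w\subseteq N^+(w)\setminus S$ of size $\lceil\Delta/20\rceil$.

If (a)–(c) hold and $u$ is heavy, then $E_{uv}$ holds. To see this, discard the neighbours of $u$ within distance $1$ of $v$, of which there are at most two by (b). Discard also the at most three of outdegree less than $\Delta/10$. Let $w$ be a remaining neighbour. By (b) for $w$ and $v$, at most two neighbours of $w$ are within distance $2$ of $v$. By (b) for $w$ and $u$, at most two neighbours of $w$ are within distance $1$ of $u$ or adjacent to another neighbour of $u$. This leaves at least $\Delta/10-4$ candidates for $X_w$.

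Condition on an outcome in $E_{uv}$. Put $X=\bigcup_wX_w$ and $R=V\setminus(S\cup X)$, and expose all pairs except those between $X$ and $R$. The at most $20\Delta$ sets $\delta(N^+(w'))$, for neighbours $w'$ of $v$, are already determined, and each has at most $20\Delta$ elements. The $\delta(x)$ with $x\in X$ are independent translates of pairs as in ($*$).

If $\chi_2(u)=\chi_2(v)$, then each of the $\ell$ sets $\delta(X_w)$ is contained in one of the determined sets. By the choice of $\ell$, this has probability at most $n^{-3}$. A union bound over $u$ and $v$ proves the claim about heavy nodes.

Finally, suppose that $\chi_3(u)=\chi_3(v)$ with $u\ne v$. Then both nodes are light. By (a) and (d), $u$ has a heavy neighbour. Its $\chi_2$-colour is unique, so it is also a neighbour of $v$. This contradicts (d). □

## 8 Related Work

Hoare calculi for GP go back to Poskitt and Plump [15]. Relative completeness is known for calculi with semantic assertions, such as the calculus SEM of [17] and the extensional incorrectness logic of [14]. For SYN, the idea of using parity as an obstruction is due to Wulandari and Plump [17, 18]. We know of no published proof of their conjecture. They later developed a calculus for monadic second-order logic with counting [19], whereas we keep the first-order assertions. Incompleteness caused by missing intermediate assertions was first exhibited, for while-programs, by Wand [16].

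Naming nodes by their adjacency to nodes of rare degree is the idea of Babai, Erdős and Selkow [2]. Hella, Kolaitis and Luosto [9] used canonical labellings to define linear orders on almost all structures in extensions of first-order logic. Haber, Hershko, Mirabi and Shelah [8] interpret a segment of arithmetic in random graphs using an equicardinality quantifier. The qualitative statement that almost all undirected graphs admit a definable numbering can be derived from [2]. What we add are the matching bounds on the exceptions, the stability under linearly many edge changes, and the consequences for proofs.

Ordinary colour refinement records multisets of colours. It fails on $\mathbb G(n)$ only with exponentially small probability [3]. Refinement methods also succeed on sparse random graphs just above the connectivity threshold, and on randomly perturbed graphs [1, 7]. These methods count the neighbours of a node in a colour class, so they do not transfer to the present logic. Corollary 3 shows that the difference is real: on undirected graphs, no sentence attains an exponentially small error even for evenness. The proof of Theorem 4 uses local exposure arguments of the kind found in [7], with sets of degree pairs in place of counts.

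## 9 Conclusion and Future Work

We have shown that SYN is not relatively complete, and we have measured the gap for programs that keep the node set and create no parallel edges. On directed graphs, with linearly many changed adjacencies, the fraction of inputs that must be excluded is $2^{-\Theta(n)}$. On undirected graphs, for relabelling programs, it is $\exp(-\Theta(\sqrt{n\ln n}))$. For relabelling programs on sparse random directed graphs, completeness sets in when isolated nodes disappear.

Two questions remain open. We do not know the largest number of edge changes for which the bound of Theorem 3(1) survives. It would also be useful to characterise the classes of skeletons on which SYN proves every correct relabelling triple. Being $k$-named for some fixed $k$ is sufficient, and avoiding $k$-ambiguous skeletons for some $k$ is necessary.
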